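# Optimal sample sizes for uniform error control of means of bounded random variables under martingale dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we estimate the means of a parametric family of bounded random variables, with an error guarantee that holds at all parameter values simultaneously. The samples may be dependent, and only their conditional means are fixed. The sample mean can then fail for every sample size, even with a single parameter. We show that another estimator attains the sample sizes of the i.i.d. theory for every semialgebraic family, and more generally for every family definable in an o-minimal structure. For a small absolute error $\varepsilon$, a universal multiple of $(v+\ln\frac1\delta)/\varepsilon^2$ samples suffices, where $v$ is the Vapnik–Chervonenkis dimension. For a mixed error criterion with margins $\varepsilon,\eta$ and $d$ parameters, $(2+o(1))(d\ln\frac\eta\varepsilon+\ln\frac1\delta)/(\varepsilon\eta)$ samples suffice. The constant 2 cannot be lowered, even for i.i.d. samples.

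*Keywords:* Uniform error control; Mixed error criterion; Martingale dependence; Sample size

## 1. Introduction

Monte Carlo methods are often used to compare a continuum of systems. An engineer who tunes a controller, for example, needs the failure probability of every candidate (Vidyasagar, 2001). To formalize this, let $f:\mathbb R^d\times\mathbb R^q\to[0,1]$ be a given function. The $k$th experiment produces a random vector $Z_k\in\mathbb R^q$, and its outcome for the parameter $\theta$ is $f(\theta,Z_k)$. Let $P_k$ be the conditional law of $Z_k$ given $Z_1,\dots,Z_{k-1}$. We assume only that, almost surely,

$$\int f(\theta,z)\,P_k(dz)=\mu(\theta)\qquad\text{for all }\theta\in\mathbb R^d\text{ and }k\in\mathbb N, \tag{1}$$

where $\mu$ is an unknown nonrandom function. The experiment may thus be retuned after every run, provided that it stays unbiased.

Let $\varepsilon,\eta,\delta\in(0,\frac12]$. An estimator $\widehat\mu$ based on $Z_1,\dots,Z_n$ meets the absolute error criterion if

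$$\mathbb P\{|\widehat\mu(\theta)-\mu(\theta)|<\varepsilon\ \text{ for all }\theta\}\ge1-\delta, \tag{2}$$

and the mixed error criterion if

$$\mathbb P\{|\widehat\mu(\theta)-\mu(\theta)|<\max(\varepsilon,\eta\mu(\theta))\ \text{ for all }\theta\}\ge1-\delta. \tag{3}$$

Let $N_{\rm abs}$ and $N_{\rm mix}$ be the least $n$ for which some estimator satisfies (2) and (3), respectively, for every sequence obeying (1).

For a single $\theta$, this is the problem of Chen and Chen (2015). Their Corollary 1 implies that, if $\frac\varepsilon\eta+\frac\varepsilon3<\frac12$, the sample mean meets the mixed criterion once

$$n\ge\frac{2(1+\eta/3)}{\varepsilon\eta}\ln\frac2\delta. \tag{4}$$

For the absolute criterion, $n\ge\frac1{2\varepsilon^2}\ln\frac2\delta$ suffices (Hoeffding, 1963).

For a family and i.i.d. samples, the theory goes back to Vapnik and Chervonenkis (1971). In terms of the VC dimension $v$, a sample size of order $(v+\ln\frac1\delta)/\varepsilon^2$ gives (2) (Talagrand, 1994). For $\varepsilon\le\eta/2$, one of order $(v\ln\frac\eta\varepsilon+\ln\frac1\delta)/(\varepsilon\eta)$ gives (3) (Li et al., 2001; Har-Peled and Sharir, 2011).

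These two lines of work cannot be joined by means of the sample mean. Let $Z_k=(x_k,y_k)$, where $y_k$ is a fresh fair bit, and let

$$f(\theta,Z_k)=y_k\mathbf 1\{\theta>x_k\}+(1-y_k)\mathbf 1\{\theta\le x_k\}.$$

Then (1) holds with $\mu\equiv\frac12$, however $x_k$ is chosen from the past. Let $x_k$ bisect an interval on which all earlier outcomes vanish. For every $n$, there is then an interval on which the sample mean is 0.

This bisection is a familiar device (see Ben-Eliezer and Yogev, 2020). Uniform convergence of martingale averages is governed by sequential complexities such as the Littlestone dimension, which is infinite already for half-lines (Rakhlin et al., 2015; Alon et al., 2021). The usual remedy is to assume that the laws $P_k$ are smooth with respect to a fixed measure (Block et al., 2024; Blanchard et al., 2026). Under (1), they may be mutually singular.

In this paper, we show that the i.i.d. sample sizes are nevertheless attainable, with no logarithmic loss and, for the mixed criterion, with the optimal leading constant. Throughout, we assume that **$f$ is definable in an o-minimal expansion of the real field**. This covers every function specified by finitely many polynomial inequalities and quantifiers over real variables. Exponentials, logarithms and restricted analytic functions may also be used (Wilkie, 1996; van den Dries and Miller, 1994). No continuity is required. The letter $K$ denotes universal constants, and $C$ denotes constants depending only on $f$.

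The paper proceeds as follows. Section 2 reduces the problem to finitely many means. Section 3 derives the sample size formulae, and Section 4 shows that they are optimal. Section 5 describes applications, and Section 6 concludes. The longer proofs are in the Appendices.

## 2. A martingale inequality and reduction to finitely many means

The main step is to discretize the parameter space from the data. This requires only about $1/\gamma$ samples for resolution $\gamma$, far fewer than are needed to estimate one mean to that accuracy.

**Theorem 1.** *Let $\gamma,\delta\in(0,\frac12]$. From at most $\frac C\gamma\ln\frac1{\gamma\delta}$ samples, one can construct a partition of $\mathbb R^d$ into at most $(\gamma\delta)^{-C}$ definable sets with the following property. Under (1), with probability at least $1-\delta$, the function $\mu$ varies by at most $\gamma$ on every set of the partition.*

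The proof is given in Appendix A. For one fixed pair of parameters with different means, the samples soon separate the two. The difficulty is to separate all such pairs, since no union bound over a continuum is available. We take a cubical mesh adapted to the unknown $\mu$ and deform it, one skeleton at a time, until every cube is described by boundedly many observed numbers. Brouwer's no-retraction theorem shows that the deformed cubes still cover the space. The jumps of $\mu$ are treated by induction on the dimension. Working skeleton by skeleton is a classical topological method, used for instance by Federer and Fleming (1960).

A union bound over this partition would lose a logarithmic factor. To avoid the loss, we use the following inequality of a standard type (cf. Cesa-Bianchi et al., 2007).

**Lemma 1.** *Let $Y_1,\dots,Y_m\in[-1,1]$ be adapted random variables with constant conditional mean $y$. For $\rho,t>0$,*

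$$\mathbb P\Big\{\frac1m\sum_k|Y_k|\le\rho,\ \ \Big|\frac1m\sum_kY_k-y\Big|>t\Big\}\le2\exp\Big(-\frac{mt^2}{4(\rho+t)}\Big).$$

**Proof.** For $|u|\le\frac12$ we have $e^{u-u^2}\le1+u$. Hence $\exp(s\sum(Y_k-y)-s^2\sum Y_k^2)$ has expectation at most 1 for $|s|\le\frac12$. Take $s=\pm\frac t{2(\rho+t)}$. On the stated event, one of the two exponents is at least $m|s|t/2$. Markov's inequality finishes the proof. □

For $z_1,\dots,z_m\in\mathbb R^q$, the *empirical distance* between $\theta$ and $\theta'$ is $\frac1m\sum_k|f(\theta,z_k)-f(\theta',z_k)|$. Let $a\ge1$ and $A\ge e$. We call $(a,A)$ a *packing pair* if, for every empirical distance and every $\rho\in(0,1]$, a set with pairwise distances greater than $\rho$ has at most $(A/\rho)^a$ points.

Let $v\ge1$ bound the VC dimension of the sets $\{(z,u):f(\theta,z)>u\}$, which is finite by definability. The packing bound $e(v+1)(2e/\rho)^v$ of Haussler (1995) shows that $(v,30)$ is a packing pair.

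**Theorem 2.** *Let $(a,A)$ be a packing pair, $\gamma,\delta\in(0,\frac12]$ and $\rho\in(0,1]$. From at most*

$$K\frac{\rho}{\gamma^2}\Big(a\ln\frac A\rho+\ln\frac1\delta\Big)+\frac C\gamma\ln\frac1{\gamma\delta} \tag{5}$$

*samples, one can construct a set $T$ of at most $(A/\rho)^a$ points and maps $\pi:\mathbb R^d\to T$ and $b:\mathbb R^d\to[-2\rho,2\rho]$ such that, under (1),*

$$\mathbb P\{|\mu(\theta)-\mu(\pi(\theta))-b(\theta)|\le\gamma\ \text{ for all }\theta\}\ge1-\delta.$$

The proof is given in Appendix B. It is a form of chaining (Dudley, 1978); see Bartl and Mendelson (2025) for estimators built by chaining from i.i.d. samples. Here the nets are constructed from fine to coarse, each with a fresh block of samples. Every union bound is then taken over points fixed before that block is drawn.

## 3. Sample size formulae

Our estimator applies Theorem 2, computes the sample means $\overline X(t)$, $t\in T$, from further samples, and returns

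$$\widehat\mu(\theta)=\overline X(\pi(\theta))+b(\theta). \tag{6}$$

**Theorem 3.** *For all $\varepsilon,\delta\in(0,\frac12]$,*

$$N_{\rm abs}\le K\,\frac{v+\ln\frac1\delta}{\varepsilon^2}+\frac C\varepsilon\ln\frac1{\varepsilon\delta}. \tag{7}$$

*For $\varepsilon$ below a threshold depending only on $f$, the second term can be omitted. Moreover, $N_{\rm abs}\le(1+o(1))\frac1{2\varepsilon^2}\ln\frac1\delta$ as $\varepsilon,\delta\to0$.*

The mixed criterion is of most interest when $\varepsilon\ll\eta\ll1$. Put

$$\lambda=\frac\varepsilon\eta,\qquad\mathcal L=d\ln\frac1\lambda+\ln\frac1\delta.$$

**Theorem 4.** *As $\lambda$ and $\eta$ tend to 0 at arbitrary rates, and uniformly in $\delta\in(0,\frac12]$,*

$$N_{\rm mix}\le(2+o(1))\,\frac{\mathcal L}{\varepsilon\eta}. \tag{8}$$

Both theorems are proved in Appendix C. To first order, formula (4) therefore serves for the entire family once $\delta$ is replaced by $\lambda^d\delta$. The leading term depends on $f$ only through the number of parameters.

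## 4. Optimality of the sample sizes

Suppose that $f$ takes values in $\{0,1\}$ and has VC dimension exactly $v\ge2$. For i.i.d. samples supported on a shattered set, (2) amounts to estimating a distribution on $v$ points in total variation. For small $\varepsilon$ and $\delta$, this is known to require order $(v+\ln\frac1\delta)/\varepsilon^2$ samples (see Canonne, 2020). Hence, for **each** such family and all small $\varepsilon$ and $\delta$, the sample sizes under (1) and under independence agree within a universal factor.

For the mixed criterion, the leading constant is exact.

**Theorem 5.** *Let $f(\theta,z)=\mathbf 1\{z\in\{\theta_1,\dots,\theta_d\}\}$ for $\theta\in\mathbb R^d$ and $z\in\mathbb R$. As $\lambda,\eta\to0$, uniformly in $\delta\in(0,\frac12]$,*

$$N_{\rm mix}=(2+o(1))\frac{\mathcal L}{\varepsilon\eta}.$$

*The lower bound holds even if the samples are i.i.d. and the estimator is randomized.*

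The proof is given in Appendix D.

## 5. Illustrations

Chen and Chen (2015) estimate the probability that a third-order system with uncertain coefficients $q_1,q_2,q_3$ is unstable. Under proportional-derivative feedback with gains $\theta_1,\theta_2$, its characteristic polynomial becomes

$$s^3+q_1s^2+(q_2q_3+\theta_2)s+q_2+\theta_1.$$

Stability means that $q_1>0$ and $q_1(q_2q_3+\theta_2)>q_2+\theta_1>0$, a semialgebraic condition.

Suppose that the simulator generates the coefficients as a definable function of $(\theta,\alpha_k,\xi_k)$. Here $\xi_k$ is fresh noise, and $\alpha_k$ is a tuning vector computed in any manner from earlier runs. It may, for instance, decide which designs share common or antithetic random numbers. If the coefficients have the correct law for each $(\theta,\alpha)$, then (1) holds with $Z_k=(\alpha_k,\xi_k)$. Theorem 4 with $d=2$ then controls the instability probability over the whole gain plane.

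Adaptive importance sampling with a separate proposal for each design is covered in the same way. It suffices that the weighted outcome be unbiased, definable and bounded. Exponential tilting is compatible with definability.

## 6. Concluding remarks

For definable families, conditional unbiasedness permits uniform estimation with the sample sizes of the i.i.d. theory, although the sample mean may be inconsistent. The results concern sample size, and we do not propose the estimator for numerical use. The constant $C$ in the lower-order term is not explicit and may be very large. In particular, (8) does not certify a numerical sample size at given margins. For semialgebraic families, it would be valuable to know whether $C$ can be made polynomial in the description of $f$.

## Appendix A. Proof of Theorem 1

### A.1. Conventions

Fix $\gamma$ and an integer $m\ge1/\gamma$, and read the samples in blocks of length $m$. The symbol $O(1)$ denotes a bound depending only on $f$ and on the bounds in the hypotheses of the statement at hand. It never depends on $\gamma$, $m$ or the law of the samples. All dimensions are $O(1)$.

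We work in the o-minimal structure $(\mathbb R,+,\cdot,<,f)$.

- A set, point or map is **simple** if it is defined by a formula of length $O(1)$ with arbitrary real parameters.
- It is **known** if, in addition, each parameter is a coordinate of a sample already read or a multiple of $\gamma$ in $[0,1]$.
- A statement holds **with high probability** (w.h.p.) if, starting at the end of any block and conditionally on the past, it is true after $O(1)$ further blocks except with probability $m^{O(1)}e^{-\gamma m}$.

Only $O(1)$ blocks will be read, so there are $m^{O(1)}$ known sets for each bound on the length. The objects in the hypothesis of a w.h.p. statement may depend on $\mu$ and on the past. By the union bound, we may use $m^{O(1)}$ such statements in parallel, and we may do so $O(1)$ times in succession.

The choices made below belong to the analysis; the estimator merely lists the known sets. Choices that depend on the samples can be made definably, and hence measurably. Probability measures are taken to be complete.

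A set *separates* two points if it contains exactly one of them. An *atom* of a finite family of sets is a maximal set of points that no member separates. A definable set is *thin* if it has empty interior. Thin sets are Lebesgue null, and the boundary of a definable set is thin.

From van den Dries (1998) we use $C^1$ cell decomposition, definable choice, triangulation, the definable Tietze extension theorem, and the following two facts.

**(F1)** For a thin set, there is a direction such that every line in that direction meets the set in finitely many points (Chapter 7).

**(F2)** If $(\sigma_w)_{w\in W}$ is a definable family of continuous maps, then $W$ splits into finitely many definable sets over each of which $(w,u)\mapsto\sigma_w(u)$ is continuous (Chapter 6).

These theorems hold in all elementary extensions. By the compactness theorem, they turn simple inputs into simple outputs. By definable choice, they also turn known inputs into known outputs. We need one counting result as well.

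**(F3)** A family of $M\ge2$ simple subsets of $\mathbb R^r$ has $O(M^r)$ atoms (Aschenbrenner et al., 2016). Moreover, $\mathbb R^r$ can be partitioned into $M^{O(1)}$ simple cells, each contained in an atom (Basu, 2010).

Call a definable function $G:\mathbb R^r\to\mathbb Z$ **detectable** if there is $c=O(1)$ such that, for each pair $x,x'$ with $|G(x)-G(x')|\ge c$, w.h.p. some known set separates $x$ and $x'$. The implied constants must be the same for all pairs. By o-minimality, $G$ takes finitely many values.

If each event in a sequence has probability at least $1-\beta$, then with probability at least $1-\beta$ infinitely many of them occur. Since there are finitely many known sets, a detectable $G$ has the following property.

**(P)** If $|G(x_i)-G(x)|\ge c$ for $i=1,2,\dots$, then w.h.p. a single known set separates $x$ from $x_i$ for infinitely many $i$.

### A.2. Moving a point to a known point

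**Lemma 2.** *Let $G$ be detectable on $\mathbb R^r\times\mathbb R$, and fix $(x,y)$. W.h.p. there is a known function $s:\mathbb R^r\to\mathbb R$ such that $|G(x,y')-G(x,y)|<c$ for every $y'$ in the closed interval between $y$ and $s(x)$.*

**Proof.** Let $E=\{y':|G(x,y')-G(x,y)|\ge c\}$. If $E\cap(y,\infty)$ is nonempty, choose a sequence $y_i$ in it that decreases to its infimum, taking a constant sequence if the infimum is attained. By (P), w.h.p. a known set $S^+$ separates $(x,y)$ from $(x,y_i)$ for infinitely many $i$. Obtain $S^-$ in the same way on the left of $y$. If $E$ has no point on one side, use the empty set for that side.

Each vertical line splits into $O(1)$ maximal intervals, possibly points, on which membership in $S^+$ and in $S^-$ is constant. Suppose that $y$ lies in the $j$th interval over $x$. This interval misses $E$. Indeed, if it contained a point of $E$ to the right of $y$, it would contain $y_i$ for all large $i$; the left side is symmetric. Let $s$ choose definably a point of the $j$th interval on each vertical line, with $s=0$ where there is no such interval. □

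**Lemma 3.** *Detectability is preserved by:*

*(i) composing with a known map;*

*(ii) forming $-G$, $|G-t|$, or the maximum of $O(1)$ functions;*

*(iii) forming $G+t\mathbf 1_W$ for a known set $W$;*

*(iv) maximizing or minimizing over some of the variables.*

*Here $t$ is any integer, and the constants do not depend on $t$.*

**Proof.** For (i), take preimages of separating sets. In (ii), a gap in the new function forces at least as large a gap in one of the old ones. In (iii), either $W$ separates the pair or the gap is unchanged.

For (iv), it suffices to treat $\overline G(x)=\max_{y\in\mathbb R}G(x,y)$. Suppose that $\overline G(x)\ge\overline G(x')+2c$. Apply Lemma 2 at a maximizer $(x,y)$. W.h.p. we obtain a known $s$ with

$$G(x,s(x))>\overline G(x)-c\ge G(x',s(x'))+c.$$

Using further blocks, w.h.p. a known set $S$ separates $(x,s(x))$ and $(x',s(x'))$. Then $\{u:(u,s(u))\in S\}$ separates $x$ and $x'$. □

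By (iii) with $|t|$ large, the extrema in (iv) may be restricted to the fibers of a known set, provided that these are nonempty.

**Lemma 4.** *Let $G$ be detectable on $\mathbb R^r$, let $W$ be known, and fix $x\in W$. W.h.p. there is a simple continuous path in $W$ from $x$ to a known point, along which $|G-G(x)|=O(1)$.*

**Proof.** We use induction on $r$, the case $r=0$ being trivial. Replacing $G$ by $G+t\mathbf 1_W$ with $t$ sufficiently large, we may take $W=\mathbb R^r$.

Write $x=(x_0,y)$. By Lemma 2, move vertically to $(x_0,s(x_0))$. Choose a known cell $W'\ni x_0$ on which $s$ is continuous. Apply the induction hypothesis to $u\mapsto G(u,s(u))$, $W'$ and $x_0$. Lift the resulting path to the graph of $s$ and append it to the vertical segment. □

### A.3. Two geometric lemmas

The first lemma substitutes for the fact that a polynomial vanishing on an open part of a connected analytic manifold vanishes on all of it.

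**Lemma 5.** *Every simple set $V\subset\mathbb R^r$ is a union of $O(1)$ pieces $\varphi(U)$, where $U$ is a nonempty bounded open subset of some $\mathbb R^j$, $j\ge0$, and $\varphi:U\to\mathbb R^r$ is definable, with the following property. If $S$ is a known thin set and $\varphi^{-1}(S)$ has nonempty interior, then $\varphi(U)$ lies in a known thin set.*

**Proof.** The set $V$ belongs to a family defined without parameters. By $C^1$ cell decomposition, each member of that family is a union of $O(1)$ sets $\phi(w,(0,1)^j)$. Here $\phi$ comes from a finite list of parameter-free $C^1$ maps $(0,1)^p\times(0,1)^j\to\mathbb R^r$. We treat each $\phi$ by induction on $j$.

Let $g(w,u)$ be the vector of all $r\times r$ minors of the full Jacobian of $\phi$. Let $L(w,u)$ be the linear span of the values of $g(w,\cdot)$ on a sufficiently small neighborhood of $u$. Then $L(w,u')\subset L(w,u)$ for $u'$ near $u$. In any open set, $L(w,\cdot)$ is therefore constant near a point at which its dimension is least. So it is locally constant on a dense open set.

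Take a parameter-free $C^1$ cell decomposition compatible with the set of $(w,u)$ at which $L(w,\cdot)$ is locally constant. Cells whose fibers have dimension less than $j$ are reparametrized and handled by induction. Let $\Gamma$ be any other cell. Its nonempty fibers $\Gamma_w$ are open and connected, and $L(w,\cdot)$ is constant on each of them. Consequently,

$$\text{a linear form in }g(w,\cdot)\text{ that vanishes on a nonempty open subset of }\Gamma_w\text{ vanishes on }\Gamma_w. \tag{9}$$

The pieces are given by $U=\Gamma_w$ and $\varphi=\phi(w,\cdot)$.

Given $S$, let $W$ be the set of $w$ for which $\{u\in\Gamma_w:\phi(w,u)\in S\}$ has nonempty interior. The set

$$S^*=\{\phi(w,u):w\in W,\ u\in\Gamma_w\}$$

is known, and it remains to show that it is thin.

Take a $C^1$ cell decomposition compatible with $\Gamma$ and $\phi^{-1}(S)$. Then $W$ is a finite union of base cells $W'$. Over each of them lies a cell $E\subset\Gamma\cap\phi^{-1}(S)$ that is open in $W'\times\mathbb R^j$. Restrict $\phi$ to the manifold $\Gamma\cap(W'\times\mathbb R^j)$. Since $S$ is thin, the differential of this restriction is not onto at any point of $E$.

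For fixed $w\in W'$, the tangent space $T_wW'\times\mathbb R^j$ does not depend on $u$. By the Cauchy–Binet formula, failure to be onto is thus a system of homogeneous linear equations in $g(w,u)$, with coefficients independent of $u$. By (9), the differential is nowhere onto.

The image is therefore thin. Otherwise, definable choice would give a right inverse on an open set, which would be $C^1$ on a smaller open set, contradicting the chain rule. □

**Lemma 6.** *Let $D\subset\mathbb R^r$ be bounded, and let $\mathcal S$ be a family of $m^{O(1)}$ simple sets. There are a box $B$ made of $m^{O(1)}$ closed unit cubes, an invertible affine map $\Phi$ with $D\subset\operatorname{int}\Phi(B)$, and a continuous map $\Psi:B\to\Phi(B)$ such that:*

*(i) $\Psi(F)\subset\Phi(F)$ for every facet $F$ of $B$;*

*(ii) on each unit cube $Q$, the map $\Psi$ is simple, and $\Psi(Q)$ lies in the closure of an atom of $\mathcal S$.*

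**Proof.** We use induction on $r$, the case $r=0$ being trivial. By (F1), choose linear coordinates $(x,y)\in\mathbb R^{r-1}\times\mathbb R$ in which all boundaries $\partial S$, $S\in\mathcal S$, have finite vertical fibers. Choose $R$ with $D\subset(-R,R)^r$.

For each $S$, triangulate $\mathbb R^{r-1}$ so that $\partial S\cap\{|y|\le R\}$ is a union of graphs of continuous functions over open simplices. Each such function extends continuously to the closure of its domain. Indeed, its cluster set at a boundary point is a decreasing intersection of compact intervals and lies in a finite fiber, so it is a single point. By the Tietze theorem, $\partial S\cap\{|y|\le R\}$ is covered by the graphs of $O(1)$ simple continuous functions $\mathbb R^{r-1}\to[-R,R]$.

Let $\Xi$ consist of all these functions and the constants $\pm R$. Sorting their values at each point gives continuous functions $-R=\xi_0\le\dots\le\xi_\ell=R$. Apply the induction hypothesis to $(-R,R)^{r-1}$ and the sets

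$$\{x:\xi(x)<\xi'(x)\},\qquad\Big\{x:\Big(x,\frac{\xi(x)+\xi'(x)}2\Big)\in S\Big\}\qquad(\xi,\xi'\in\Xi,\ S\in\mathcal S).$$

This gives $B',\Phi',\Psi'$. Put $B=B'\times[0,\ell]$ and $\Phi(u,t)=(\Phi'(u),-R+2Rt/\ell)$. For $0\le i<\ell$ and $0\le s\le1$, put

$$\Psi(u,i+s)=\big(x,\ (1-s)\xi_i(x)+s\xi_{i+1}(x)\big),\qquad x=\Psi'(u).$$

This map is continuous and satisfies (i).

A unit cube of $B'$ is mapped into the closure of an atom $E$ of the base family. The order of the functions in $\Xi$ is constant on $E$. Hence each $\xi_i$ agrees on $\overline E$ with a single member of $\Xi$, and $\Psi$ is simple on each cube.

Finally, consider the points $(x,(1-s)\xi_i(x)+s\xi_{i+1}(x))$ with $x\in E$ and $0<s<1$. Over each $x$, they form either one point or a segment missing every $\partial S$. Their membership in $S$ is that of the midpoint, which does not depend on $x\in E$. They therefore lie in one atom of $\mathcal S$, and (ii) follows by continuity. □

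### A.4. From one pair to all pairs

**Lemma 7.** *Let $G$ be detectable on $\mathbb R^r$ and constant on the atoms of $m^{O(1)}$ simple sets. There is $c'=O(1)$ such that, w.h.p., every pair $x,x'$ with $|G(x)-G(x')|\ge c'$ is separated by some known set.*

**Proof.** We use induction on $r$, the case $r=0$ being trivial. Both hypotheses survive composition with a known map. Composing with a parameter-free map that restricts to a bijection from $D=(0,1)^r$ onto $\mathbb R^r$, we need only treat pairs in $D$.

*Step 1: the jumps.* Let $J$ be the set of $x$ that are limits of points $x_i$ with $|G(x_i)-G(x)|\ge c$. By (F3), $J$ is a union of $m^{O(1)}$ sets $E\cap\overline{E'}$, where $E$ and $E'$ are simple cells. It is therefore a union of $m^{O(1)}$ pieces $\varphi(U)$ as in Lemma 5.

For each $u\in U$, property (P) shows that w.h.p. $\varphi(u)\in\partial S$ for some known $S$. Integrate over $u$, and recall that thin sets are null. By Fubini's theorem, w.h.p. some $\varphi^{-1}(\partial S)$ has nonempty interior. Lemma 5 now shows that, w.h.p., $J$ is covered by $m^{O(1)}$ known cells of dimension less than $r$.

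Each such cell projects injectively to a coordinate hyperplane. Apply the induction hypothesis to $G$ composed with the inverse of this projection, extended by a constant. Within each cell, known sets then separate all pairs with a sufficiently large gap. A cell also separates its own points from all others. This settles every pair with a point in $J$.

*Step 2: deformation of the mesh.* For an integer $t$, define

$$H_t(x)=\max_{s>0}\ \min_{\|x'-x\|<s}|G(x')-t|.$$

By Lemma 3, $H_t$ is detectable with constants independent of $t$. By the definition of $J$,

$$|G(x)-t|\le H_t(x)+c\qquad\text{for }x\notin J. \tag{10}$$

Take $B,\Phi,\Psi$ from Lemma 6. For each unit cube $Q$, there is an integer $t_Q$ with $H_{t_Q}=0$ on $\Psi(Q)$. We identify each $i$-dimensional face of a unit cube with $[0,1]^i$ in the natural way.

We claim that, for $j=0,\dots,r+1$, w.h.p. there is a continuous map $\Psi_j:B\to\mathbb R^r$ such that:

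(a) it is simple on every cube, and known on every face of dimension less than $j$;

(b) $H_{t_Q}=O(1)$ on $\Psi_j(Q)$ for every $Q$;

(c) $\Psi_j|_{\partial B}$ is homotopic to $\Phi|_{\partial B}$ in $\mathbb R^r\setminus D$.

We may take $\Psi_0=\Psi$. Property (c) follows from Lemma 6(i) and the straight-line homotopy.

Suppose that $\Psi_j$ has been constructed, with $j\le r$, and let $F$ be a $j$-dimensional face. The map $\sigma_w=\Psi_j|_F$ is defined by a formula of length $O(1)$ with a parameter vector $w$. Consider all $w'$ for which the same formula defines a continuous map $\sigma_{w'}:F\to\mathbb R^r$ that agrees with $\Psi_j$ on $\partial F$ and, if $F\subset\partial B$, avoids $D$. By (a), these $w'$ form a known set.

By (F2), this set has a known subset $W\ni w$ over which $\sigma_{w'}(u)$ is jointly continuous. Put $\sigma_{w'}=0$ for $w'\notin W$. By Lemma 3, the function

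$$w'\longmapsto\max_{u\in F}\ \max_{Q\supset F}H_{t_Q}(\sigma_{w'}(u))$$

is detectable, since at most $2^r$ cubes contain $F$. By (b), its value at $w$ is $O(1)$.

Lemma 4 now gives, w.h.p., a simple homotopy from $\Psi_j|_F$ to a known map. This homotopy is fixed on $\partial F$. Its image satisfies $H_{t_Q}=O(1)$ for all $Q\supset F$, and it avoids $D$ if $F\subset\partial B$.

Do this in parallel for all $j$-dimensional faces. The homotopies fit together on the $j$-skeleton. Extend the result successively over the faces of dimension $i=j+1,\dots,r$, using the retraction

$$[0,1]^i\times[0,1]\longrightarrow\big([0,1]^i\times\{0\}\big)\cup\big(\partial[0,1]^i\times[0,1]\big)$$

given by radial projection from $(\frac12,\dots,\frac12,2)$. The extension is simple on each cube. Over any face $F'$, its image is contained in the union of $\Psi_j(F')$ and the images of the homotopies of the $j$-faces of $F'$. Hence its final map $\Psi_{j+1}$ satisfies (a)–(c). This proves the claim.

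*Step 3: covering.* The sets $\Psi_{r+1}(Q)$ are known, and they cover $D$. Indeed, if $x\in D$ were missed, then (c) would make $\Phi|_{\partial B}$ null-homotopic in $\mathbb R^r\setminus\{x\}$. Since $x$ is interior to $\Phi(B)$, this contradicts the no-retraction theorem.

If two points of $D\setminus J$ are separated by none of these sets, they lie in a common $\Psi_{r+1}(Q)$. By (b) and (10), both values of $G$ are within $O(1)$ of $t_Q$. Together with Step 1, this proves the lemma. □

### A.5. Completion of the proof

We have $\mu(\theta)=\mathbb P\{f(\theta,Z_1)>U\}$, where $U$ is uniform on $[0,1]$ and independent of $Z_1$. By the Vapnik–Chervonenkis theorem, there are $M=O(\gamma^{-3})$ fixed pairs $(z_i,u_i)$ such that

$$\nu(\theta)=\frac1M\sum_{i=1}^M\mathbf 1\{f(\theta,z_i)>u_i\}$$

is within $\gamma$ of $\mu(\theta)$ for all $\theta$. The function $G=\lfloor\nu/(4\gamma)\rfloor$ is definable and is constant on the atoms of $m^{O(1)}$ simple sets.

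It is also detectable. If $G(\theta)\ge G(\theta')+2$, then $\mu(\theta)-\mu(\theta')>2\gamma$. By (1), each new sample satisfies $f(\theta,Z_k)-f(\theta',Z_k)>\gamma$ with conditional probability at least $\gamma$. When this happens, one of the known sets $\{f(\cdot,Z_k)>l\gamma\}$ separates the pair. A whole block fails with probability at most $e^{-\gamma m}$.

Apply Lemma 7. After $O(1)$ blocks, take the atoms of all known subsets of $\mathbb R^d$ whose formulas obey the length bound in that lemma. This partition depends only on the samples, and by (F3) it has $m^{O(1)}$ members. Except with probability $m^{O(1)}e^{-\gamma m}$, the function $G$ varies by $O(1)$ on each atom, so $\mu$ varies by $O(\gamma)$.

Take $m=\lceil C\gamma^{-1}\ln\frac1{\gamma\delta}\rceil$ with $C$ large enough that the failure probability is at most $\delta$. Dividing $\gamma$ by a constant completes the proof. □

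## Appendix B. Proof of Theorem 2

Put $\rho_j=8^{-j}\rho$, and let $h$ be the least nonnegative integer with $\rho_h\le\gamma$. Apply Theorem 1 with $\gamma/4$ and $\delta/4$. Let $T_{h+1}$ contain one point from each member of the partition, so that $|T_{h+1}|\le L_{h+1}:=(16/(\gamma\delta))^C$. Define

$$L_j=(A/\rho_j)^a\ \ (j\le h),\qquad(t_h,\delta_h)=\tfrac14(\gamma,\delta),\qquad(t_j,\delta_j)=2^{-j-2}(\gamma,\delta)\ \ (j<h).$$

For $j=h,h-1,\dots,0$, read a fresh block of length

$$m_j=\Big\lceil\frac{4(\rho_j+t_j)}{t_j^2}\ln\frac{2L_{j+1}^2}{\delta_j}\Big\rceil.$$

In the empirical distance of this block, let $T_j$ be a maximal subset of $T_{j+1}$ with pairwise distances greater than $\rho_j$. Then $|T_j|\le L_j$. For $\theta\in T_{j+1}$, choose $\pi_j(\theta)\in T_j$ within distance $\rho_j$ of $\theta$. Let $b_j(\theta)$ be the block average of $f(\theta,Z_k)-f(\pi_j(\theta),Z_k)$, so that $|b_j|\le\rho_j$.

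The set $T_{j+1}$ is fixed before the block is read. Apply Lemma 1 conditionally to every pair of its points. With probability at least $1-\delta_j$,

$$|\mu(\theta)-\mu(\pi_j(\theta))-b_j(\theta)|\le t_j\qquad\text{for all }\theta\in T_{j+1}.$$

For arbitrary $\theta$, start at its representative in $T_{h+1}$ and apply $\pi_h,\dots,\pi_0$. Let $\pi(\theta)\in T:=T_0$ be the endpoint, and let $b(\theta)$ be the sum of the $b_j$ along the way. Then $|b|\le2\rho$. The total error is at most $\frac\gamma4+\sum t_j\le\gamma$, and the total failure probability is at most $\frac\delta4+\sum\delta_j\le\delta$.

It remains to count the samples. We have $m_h\le1+80\gamma^{-1}\ln(8L_{h+1}^2/\delta)$. For $j<h$ we have $t_j\le\gamma<\rho_j$, and hence

$$m_j\le1+\frac{128\rho}{2^j\gamma^2}\Big(2a\ln\frac{8^{j+1}A}\rho+\ln\frac{2^{j+3}}\delta\Big).$$

Summing over $j$, using $h\le1+\log_8\frac1\gamma$, and adding the samples used by Theorem 1 gives (5). □

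## Appendix C. Proofs of Theorems 3 and 4

In each case we use the estimator (6) and allow failure probability $\delta/2$ in each of its two stages. The set $T$ is fixed before the second stage, so the bounds for a single mean apply conditionally.

**Proof of Theorem 3.** Apply Theorem 2 with $(a,A)=(v,30)$, $\rho=1$ and $\gamma=\varepsilon/2$. By Hoeffding's inequality, $\lceil2\varepsilon^{-2}\ln(4\cdot30^v/\delta)\rceil$ further samples estimate all the means on $T$ with error less than $\varepsilon/2$. This proves (7). For small $\varepsilon$, its second term is at most $\varepsilon^{-2}(1+\ln\frac1\delta)$ and can be absorbed in the first.

For the last assertion, fix $\tau\in(0,\frac14)$ and take $\rho=\tau^3$ and $\gamma=\tau\varepsilon$. The two stages need at most

$$(K\tau+o(1))\frac{\ln\frac1\delta}{\varepsilon^2}\qquad\text{and}\qquad(1+o(1))\frac{\ln\frac1\delta}{2(1-\tau)^2\varepsilon^2}$$

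samples, respectively. Since $\tau$ is arbitrary, the assertion follows. □

**Proof of Theorem 4.** We first show, by the extraction argument of Dudley (1978), that every $a>d$ belongs to a packing pair. Suppose that $L\ge2$ points have pairwise empirical distances greater than $\rho$. Choose $k$ uniformly from $\{1,\dots,m\}$ and $u$ uniformly from $[0,1]$. The set $\{f(\cdot,z_k)>u\}$ separates a given pair with probability greater than $\rho$. Hence some $\lceil2\rho^{-1}\ln L\rceil$ such sets separate all pairs. By (F3), $L\le C(\rho^{-1}\ln L)^d$. This implies $L\le(A/\rho)^a$ for some $A$ depending only on $f$ and $a$.

Fix $\tau\in(0,\frac14)$, and apply Theorem 2 with

$$a=(1+\tau)d,\qquad\gamma=\tau\varepsilon,\qquad\rho=\tau^3\lambda.$$

Since $\rho/\gamma^2=\tau/(\varepsilon\eta)$, the first term of (5) is at most $(2K\tau+o(1))\mathcal L/(\varepsilon\eta)$. The second term is

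$$\frac{C\eta}\tau\cdot\frac1{\varepsilon\eta}\ln\frac2{\tau\lambda\eta\delta}=o\Big(\frac{\mathcal L}{\varepsilon\eta}\Big).$$

At each point of $T$, use (4) with margins $(1-2\tau)\varepsilon$ and $(1-2\tau)\eta$ and confidence parameter $\frac\delta2(\rho/A)^a$. This takes at most

$$\Big(\frac{2(1+\tau)}{(1-2\tau)^2}+o(1)\Big)\frac{\mathcal L}{\varepsilon\eta}$$

samples. All the $o(1)$ terms are uniform in $\delta$.

If both stages succeed, then for every $\theta$,

$$\eta\mu(\pi(\theta))\le\eta\mu(\theta)+\eta(2\rho+\gamma)\le\eta\mu(\theta)+\tau\varepsilon.$$

Consequently,

$$|\widehat\mu(\theta)-\mu(\theta)|<\tau\varepsilon+(1-2\tau)\max\big(\varepsilon,\eta\mu(\pi(\theta))\big)\le\max(\varepsilon,\eta\mu(\theta)).$$

Since $\tau$ is arbitrary, (8) follows. □

## Appendix D. Proof of Theorem 5

The upper bound is Theorem 4. For the lower bound, fix $\tau\in(0,\frac14)$ and suppose that $1\le n\le2(1-4\tau)\mathcal L/(\varepsilon\eta)$. We show that every estimator violates (3) for some i.i.d. sequence once $\lambda$ and $\eta$ are small. Put

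$$L=\lfloor\tau d/\lambda\rfloor,\qquad p=\frac{L\lambda}d\le\tau,\qquad\kappa=\frac{2\eta}{2-\eta}.$$

Draw independent uniform signs $s_1,\dots,s_L$. Given the signs, each sample selects an index $i$ uniformly from $\{1,\dots,L\}$. It then equals $i$ with probability $p(1+s_i\kappa)$, and $-i$ otherwise.

Let $\theta$ consist of $d$ distinct indices. If their signs are all $+1$ or all $-1$, then $\mu(\theta)$ equals $\lambda(1+\kappa)$ or $\lambda(1-\kappa)$, respectively. The two permitted errors are $\varepsilon(1+\kappa)$ and $\varepsilon$, and their sum is $2\kappa\lambda$. Hence no estimate is acceptable in both cases.

Condition on the selected indices, which are independent of the signs. Call an index *light* if it is selected at most $m=\lfloor(1+\tau)n/L\rfloor$ times. At least $\tau L/2$ indices are light.

Let $Q_\pm$ and $Q_0$ be the laws of $m$ Bernoulli trials with success probabilities $p(1\pm\kappa)$ and $p$. Under $Q_0$, each of the variables $\ell_\pm=\ln(Q_\pm/Q_0)$ has mean $-(1+O(\kappa))y$ and variance $(2+O(\kappa))y$, where

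$$y=\frac{mp\kappa^2}{2(1-p)}\le\frac{1+\tau}{1-\tau}\cdot\frac{n\lambda\kappa^2}{2d}\le(1-2\tau+o(1))\frac{\mathcal L}d.$$

By Jensen's inequality, the common mass of $Q_+$ and $Q_-$ satisfies

$$\sum\min(Q_+,Q_-)=\mathbb E_0\,e^{\min(\ell_+,\ell_-)}\ge\exp\big(-(1+O(\kappa))y-O(\sqrt y)\big).$$

Since $\mathcal L\to\infty$, this is eventually at least

$$e^{-(1-\tau)\mathcal L/d}\ge\omega:=\lambda^{1-\tau}\delta^{1/d}.$$

With fewer trials, the common mass can only be larger.

We may therefore generate the trials of each light index as follows. With probability $\omega$, independently of the signs and of the other indices, declare the index *blank* and draw its trials from a law that does not depend on its sign. Otherwise, use the appropriate residual law. Given the samples and the set of blank indices, the signs of the blank indices are independent and uniform.

For small $\lambda$, we can form $2\cdot4^d$ disjoint batches, each consisting of $d$ disjoint classes of $\lceil\lambda^{\tau-1}\rceil$ light indices. A class contains a blank index with probability at least

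$$1-\exp(-\delta^{1/d})\ge\tfrac12\delta^{1/d}.$$

Thus, independently for each batch, all $d$ classes contain a blank index with probability at least $2^{-d}\delta$.

In every such batch, form $\theta$ from the first blank index of each class. Given the samples, the blank indices and any randomization of the estimator, $\widehat\mu(\theta)$ is unacceptable for at least one of the $2^d$ equally likely sign patterns. These patterns are independent across batches. Averaged over the signs, the probability of the event in (3) is therefore at most

$$(1-4^{-d}\delta)^{2\cdot4^d}\le e^{-2\delta}<1-\delta.$$

Hence (3) fails for some choice of signs. Since $\tau$ is arbitrary, the theorem follows. □
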